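\documentclass[runningheads,envcountsame]{llncs}

\usepackage{amsmath,amssymb}

\newcommand{\Leadsto}{\mathrm{leadsto}}
\newcommand{\Conv}{\mathrm{conv}}
\newcommand{\Div}{\mathrm{div}}
\newcommand{\Dlf}{\mathrm{dlf}}
\newcommand{\Var}{\mathrm{var}}
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\HF}{\mathrm{HF}}
\newcommand{\true}{\mathbf{true}}
\newcommand{\false}{\mathbf{false}}
\newcommand{\prog}{\rightsquigarrow}

\title{A Short Proof of Relative Completeness for $\square$LTL with Amended Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Relative Completeness for $\square$LTL with Amended Rules}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
Ferrarotti et al.\ stated that their derivation rules for the fragment $\square$LTL of LTL(EB) are sound and complete, relative to first-order reasoning, on sufficiently refined, tail-homogeneous Event-B machines. We show that the rules need a small repair, and we give a short proof of the repaired theorem for the whole fragment and under a weaker refinement assumption. Every formula is rewritten into a chain of progress conditions, after which one induction with three cases handles all nesting. The repair adds one premise and one modal rule, and makes the use of three equivalences explicit. Without the premise the rules are unsound, and without the modal rule or the rewriting they are incomplete.
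\end{abstract}

\section{Introduction}

Liveness conditions for an Event-B machine \cite{abrial} concern entire traces, and linear time temporal logic (LTL) \cite{pnueli} is the customary language for them. Hoang and Abrial \cite{hoang} gave sound rules that reduce existence, progress and persistence conditions to first-order proof obligations about variant terms. Ferrarotti, Rivi\`ere, Schewe, Singh and A\"{\i}t Ameur \cite{source} allowed such conditions to be nested, which yields the fragment $\square$LTL. Their main theorem \cite[Sect.~3.2]{source} asserts that an extended set of rules is sound and complete on machines that are sufficiently refined and tail-homogeneous. The proof inspects pairs of nested constructors in more than twenty cases, and it draws on isolating formulae for types and on a refinement construction. Later, Schewe et al.\ \cite{trebl} presented a relative completeness theorem without tail-homogeneity. It concerns a larger logic with its own rules, whose formulae are interpreted over states.

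The present article replaces the case analysis by two observations. First, every $\square$LTL formula is a chain of progress conditions in disguise. Second, for a chain $\psi$ and a machine as above, $\square\lozenge\psi$ is derivable as soon as a \emph{single} trace satisfies it. The theorem then follows in a few lines. No result of \cite{source} or \cite{trebl} is used.

The theorem cannot be proved literally as printed, because a machine with two reachable states refutes it. We therefore amend the rules in three places:
\begin{enumerate}
\item The progress rule receives a deadlock-freeness premise.
\item A rule is added that infers $\square\lozenge\square(p \to \lozenge\varphi)$ from $\lozenge\square\neg p$.
\item Rewriting by equivalences, which the proof in \cite{source} uses informally, becomes a rule. Three fixed equivalences suffice.
\end{enumerate}
We show that none of the three amendments can be omitted. The fragment and the notion of tail-homogeneity are unchanged, and our assumption on variants follows from the one in \cite{source}. As there, valid first-order premises are taken to be derivable.

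Several ingredients are borrowed. The treatment of unnested formulae follows the outline in \cite{source}, except that we use the predicate ``a request is pending'', which is familiar from completeness proofs for response rules \cite{manna}. Our main induction rests on the folklore law $\lozenge\square(\alpha \vee \lozenge\beta) \equiv \lozenge\square\alpha \vee \square\lozenge\beta$, which also underlies normal forms for fairness formulae \cite{li,mueller}. The corresponding case distinction occurs in one of the progress cases of \cite{source}.

\paragraph{Organisation of the Paper.}
Section~\ref{sec:logic} fixes the setting. Section~\ref{sec:fragment} introduces the fragment and the rules, proves soundness and completeness, and ends with the counterexamples. The completeness proof itself is Section~\ref{sec:complete}. Section~\ref{sec:conclusion} contains closing remarks.

\section{The Logic LTL(EB)}\label{sec:logic}

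\subsection{Event-B}

A \emph{state} assigns values to finitely many variables. The values lie in the set $\HF(A)$ of hereditarily finite sets over a finite set $A$ of atoms, which contains the natural numbers as von Neumann ordinals. The first-order formulae in these variables are the \emph{state formulae}, denoted $p,q,r$. We identify $\neg\neg p$ with $p$, and terms may use first-order definable functions.

A \emph{machine} $M$ has a state formula $\psi_{\mathit{init}}$ describing its initial states, and finitely many events. The guards and before-after predicates of the events define a first-order relation $S \to S'$, whose pairs we call \emph{steps}. As usual, actions are feasible, so a state has no successor iff no event is enabled in it. Such a state is \emph{deadlocked}. A \emph{trace} is a path $S_0 \to S_1 \to \cdots$ from an initial state that is infinite or ends in a deadlocked state. A state is \emph{reachable} if it lies on a trace. The \emph{trivial extension} $\tilde M$ adds a step $S \to S$ at each deadlocked state $S$.

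\subsection{Linear Time Temporal Logic}

We need only those LTL(EB) formulae that are built from state formulae by Boolean connectives, $\square$ and $\lozenge$. They are evaluated on non-empty sequences $\sigma$ of states. A state formula is evaluated in the first state, and $\sigma \models \square\alpha$ (respectively $\sigma \models \lozenge\alpha$) means that every (respectively some) non-empty suffix of $\sigma$ satisfies $\alpha$. We write $\alpha \equiv \beta$ if $\alpha$ and $\beta$ hold on the same sequences. A formula $\alpha$ is \emph{valid} for $M$, written $M \models \alpha$, if it holds on all traces of $M$.

By induction on formulae, repeating the last state of a finite sequence forever changes no truth value. Hence $M \models \alpha$ iff $\tilde M \models \alpha$.

\subsection{Variant Formulae}

Let $\TC(x)$ be the transitive closure of $x$. Write $x \le y$ for $\TC(x) \subseteq \TC(y)$, and $x < y$ if the inclusion is proper. The rules use the following conditions, in which only reachable states and steps between them are considered:
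\begin{itemize}
\item $\Leadsto(p,q)$: every step from a state satisfying $p$ ends in a state satisfying $q$.
\item $\Dlf(p)$: no deadlocked state satisfies $p$.
\item $\Var_c(t,p)$: $t(S') < t(S)$ for every step $S \to S'$ with $S \models p$.
\item $\Var_d(t,p)$: $\Var_c(t,\neg p)$ holds, and $t(S') \le t(S)$ for every step $S \to S'$.
\end{itemize}
The term $t$ is called a \emph{variant}. Finite paths are elements of $\HF(A)$, so reachability, and with it each of these conditions, is first-order.

Valid first-order premises and valid state formulae count as derivable. Completeness is thus relative in the sense of Cook \cite{cook}. This convention and the restriction to reachable states are those of the completeness proof in \cite{source}, which reads such conditions off the traces and then treats them as derivable.

Two further conditions are temporal. We write $M \models \Conv(p)$ if $M \models \square\lozenge\neg p$, and $M \models \Div(p)$ if every infinite trace of $M$ satisfies $\lozenge\square p$. In rules we omit the prefix ``$M \vdash$''.

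\begin{lemma}\label{lem:variants}
The following rules are sound:
\[
\mathrm{CONV}:\ \frac{\Var_c(t,p) \qquad \Dlf(p)}{\Conv(p)}
\qquad\qquad
\mathrm{DIV}:\ \frac{\Var_d(t,p)}{\Div(p)}
\]
\end{lemma}

\begin{proof}
If an infinite trace violated a conclusion, then from some point on the natural number $|\TC(t)|$ would never increase, yet decrease infinitely often. Finite traces matter only for CONV, where $\Dlf(p)$ makes them end in a state satisfying $\neg p$. \qed
\end{proof}

\section{The $\square$LTL Fragment}\label{sec:fragment}

We abbreviate the progress condition $\square(\alpha \to \lozenge\beta)$ by $\alpha \prog \beta$. The formulae of $\square$LTL are given by
\[
\varphi \ ::=\ q \ \mid\ \square\varphi \ \mid\ \square\lozenge\varphi \ \mid\ \lozenge\square\varphi \ \mid\ p \prog \varphi .
\]
A formula is \emph{over} a set $\Phi$ of state formulae if all $p,q$ used in building it belong to $\Phi$. The two hypotheses of \cite{source} are as follows.
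\begin{itemize}
\item $M$ is \emph{tail-homogeneous} for $\Phi$ if for each $p \in \Phi$ we have $\tilde M \models \Conv(\neg p)$ or $\tilde M \models \Div(\neg p)$, that is, $M \models \square\lozenge p$ or $M \models \lozenge\square\neg p$.
\item $M$ is \emph{sufficiently refined} for $\Phi$ if for each $p \in \Phi$ there are terms $t_c,t_d$ such that $\Var_c(t_c,p)$ and $\Var_d(t_d,p)$ hold for $M$.
\end{itemize}
Taken literally, the second hypothesis asks for variants even for false conditions. We ask for them only for true ones.

Let $w_{p,q}$ be a state formula that holds in $S$ iff there are a path $S_0 \to \cdots \to S_n = S$ from an initial state and an index $i \le n$ such that $S_i$ satisfies $p$ and none of $S_i,\dots,S_n$ satisfies $q$. Informally, a request $p$ may still be pending in $S$. This formula is first-order for the same reason as reachability. We say that $M$ \emph{has variants} for $\Phi$ if the following hold for all $p,q \in \Phi$:
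\begin{description}
\item[(V1)] If $\tilde M \models \Conv(p)$, then $\Var_c(t,p)$ holds for $M$ and some term $t$. If $\tilde M \models \Div(p)$, then $\Var_d(t,p)$ holds for $M$ and some term $t$.
\item[(V2)] If $\tilde M \models \Div(\neg w_{p,q})$, then $\Var_d(t,\neg w_{p,q})$ holds for $M$ and some term $t$.
\end{description}

\begin{lemma}\label{lem:weaker}
Let $\Phi$ be closed under negation. If $M$ is sufficiently refined for $\Phi$, then it has variants for $\Phi$.
\end{lemma}

\begin{proof}
(V1) is immediate. For (V2) take terms with $\Var_d(t_1,q)$ and $\Var_d(t_2,\neg q)$. In each step one of them decreases and the other does not increase. So the term $t = |\TC(t_1)| + |\TC(t_2)|$ decreases in each step, and $\Var_d(t,r)$ holds for every $r$. \qed
\end{proof}

The proof shows that for such a non-empty $\Phi$ the literal hypothesis admits only terminating machines. Conditions (V1) and (V2) also admit infinite traces.

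\subsection{Sound Derivation Rules}

The system $\mathfrak{R}^+$ consists of first-order reasoning, CONV, DIV and the rules below, and $\vdash$ denotes derivability in it. The first group concerns state formulae. It is taken from \cite{source}, where it is adapted from \cite{hoang}, except for the boxed premise.
\begin{gather*}
\mathrm{INV}_1:\ \frac{\psi_{\mathit{init}} \to p \qquad \Leadsto(p,p)}{\square p}
\qquad\quad
\mathrm{INV}_2:\ \frac{p \to q \qquad \square p}{\square q}
\\[1ex]
\mathrm{LIVE}:\ \frac{\Conv(\neg p)}{\square\lozenge p}
\qquad\quad
\mathrm{PERS}:\ \frac{\Div(p) \qquad \Dlf(\neg p)}{\lozenge\square p}
\\[1ex]
\mathrm{PROG}:\ \frac{\Div(\neg r) \quad \Leadsto(r \wedge \neg q, r \vee q) \quad \square(p \wedge \neg q \to r) \quad \boxed{\Dlf(r \wedge \neg q)}}{p \prog q}
\end{gather*}
The implications in $\mathrm{INV}_1$ and $\mathrm{INV}_2$ are required to hold in all states.

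The second group is taken from \cite{source} without change. Here and in the third group we admit all instances whose premise and conclusion lie in $\square$LTL.
\begin{gather*}
\square:\ \frac{\square\alpha}{\square\square\alpha}
\qquad\quad
\square{\vee}:\ \frac{\square\neg p}{p \prog \beta}
\qquad\quad
\mathrm{EXT}:\ \frac{\tilde M \vdash \alpha}{M \vdash \alpha}
\\[1ex]
\square\lozenge_1:\ \frac{\square\lozenge\beta}{\alpha \prog \beta}
\qquad\quad
\square\lozenge_2:\ \frac{\lozenge\square\alpha}{\square\lozenge\square\alpha}
\qquad\quad
\square\lozenge_3:\ \frac{\alpha \prog \beta}{\square\lozenge(\alpha \prog \beta)}
\\[1ex]
\lozenge\square_1:\ \frac{\lozenge\square\alpha}{\lozenge\square\square\alpha}
\qquad\quad
\lozenge\square_2:\ \frac{\alpha \prog \beta}{\lozenge\square(\alpha \prog \beta)}
\qquad\quad
\lozenge\square_3:\ \frac{\lozenge\square\alpha}{\lozenge\square\lozenge\square\alpha}
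\end{gather*}

The third group consists of our two additions. One is the rule
\[
\lozenge{\vee}:\ \frac{\lozenge\square\neg p}{\square\lozenge(p \prog \beta)} \, .
\]
The other is the rule EQ, which rewrites a subformula, in either direction, by one of the equivalences
\[
\text{(E1)}\ \ \square\square\alpha \equiv \square\alpha ,
\qquad
\text{(E2)}\ \ \square\lozenge\alpha \equiv \true \prog \alpha ,
\qquad
\text{(E3)}\ \ \lozenge\square\alpha \equiv \square\lozenge\square\alpha .
\]

\begin{lemma}\label{lem:sound}
The system $\mathfrak{R}^+$ is sound for every machine.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:variants} covers CONV and DIV. Rule $\mathrm{INV}_1$ is induction along a trace, while $\mathrm{INV}_2$ and LIVE are immediate. In PERS the first premise deals with infinite traces and the second with finite ones.

For PROG, suppose that $p$ holds at some position of a trace and $q$ fails from there on. By the third and second premises, $r \wedge \neg q$ holds from there on. The trace is then infinite by the fourth premise, which contradicts the first.

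In $\square{\vee}$ and $\square\lozenge_1$ the implication in the conclusion has a false antecedent or a true consequent at every position. In $\lozenge{\vee}$ it has a false antecedent from some position on. Rule EXT is sound because $M$ and $\tilde M$ have the same valid $\square$LTL formulae, and (E2) is trivial. The other six rules, (E1) and (E3) all follow from one fact: if a formula $\square\alpha$ or $\lozenge\square\alpha$ holds on a sequence, then it holds on all its suffixes. \qed
\end{proof}

\subsection{Completeness}\label{sec:complete}

We first reduce the four constructors to one. The \emph{chains} over $\Phi$ are given by
\[
\psi \ ::=\ q \ \mid\ \square q \ \mid\ p \prog \psi
\qquad\quad (q \in \Phi,\ \ p \in \Phi \cup \{\true\}) .
\]
Note that a chain either is a state formula or begins with $\square$.

\begin{lemma}\label{lem:chain}
Every $\square$LTL formula over $\Phi$ can be rewritten by {\rm EQ} into a chain over $\Phi$.
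\end{lemma}

\begin{proof}
By induction it suffices to treat each constructor applied to a chain $\psi$. The formula $p \prog \psi$ is a chain. The formula $\square\psi$ is a chain if $\psi$ is a state formula, and otherwise (E1) turns it into $\psi$. By (E2), $\square\lozenge\psi$ becomes $\true \prog \psi$. By (E3) and (E2), $\lozenge\square\psi$ becomes $\true \prog \square\psi$, and $\square\psi$ has just been dealt with. \qed
\end{proof}

In the next two lemmata, $\Phi$ is closed under negation, and $M$ is a machine without deadlocked states that is tail-homogeneous and has variants for $\Phi$. In particular, all traces are infinite and all $\Dlf$ premises hold.

\begin{lemma}\label{lem:base}
Each of the following formulae is derivable if it is valid for $M$:
\begin{enumerate}
\item[(a)] $q$ and $\square q$, for any state formula $q$;
\item[(b)] $\square\lozenge q$ and $\lozenge\square q$, for $q \in \Phi$;
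\item[(c)] $p \prog q$, for $p \in \Phi \cup \{\true\}$ and $q \in \Phi$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A valid state formula is derivable by first-order reasoning. If $\square q$ is valid, then $q$ holds in all reachable states, so $\mathrm{INV}_1$ applies.

(b) Validity means $\Conv(\neg q)$ or $\Div(q)$, respectively. Take a variant from (V1), and apply CONV and LIVE, or DIV and PERS.

(c) If $M \models \square\lozenge q$, use (b) and $\square\lozenge_1$. This covers $p = \true$. Otherwise $M \models \lozenge\square\neg q$ by tail-homogeneity, and we apply PROG with $r = w_{p,q}$. Its second and third premises hold by the definition of $w_{p,q}$, and the third is derivable by (a). In view of (V2) and DIV it remains to show $M \models \Div(\neg r)$.

Let $r$ hold at position $k$ of a trace $\sigma$. Replace the part of $\sigma$ up to position $k$ by a path witnessing $r$. The result is again a trace, so it satisfies $p \prog q$. Hence $q$ holds in $\sigma$ at some position after $k$. As $q$ holds only finitely often in $\sigma$, so does $r$. \qed
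\end{proof}

The next lemma is the core of the proof. Its idea is to follow a chain inwards along one trace until we meet the end of the chain or an antecedent that dies out. Tail-homogeneity transfers what we find there to all traces.

\begin{lemma}\label{lem:one}
Let $\psi$ be a chain over $\Phi$. If some trace $\sigma$ of $M$ satisfies $\square\lozenge\psi$, then $M \vdash \square\lozenge\psi$.
\end{lemma}

\begin{proof}
For $q \in \Phi$, tail-homogeneity for $q$ and $\neg q$ says that each of $\square\lozenge q$ and $\lozenge\square q$ holds on all traces or on none. So Lemma~\ref{lem:base}(b) gives:
\begin{equation}\tag{$*$}
\text{if $\sigma$ satisfies $\square\lozenge q$ or $\lozenge\square q$, then that formula is derivable.}
\end{equation}
We proceed by induction on $\psi$.
\begin{itemize}
\item For $\psi = q$ the claim is $(*)$.
\item For $\psi = \square q$ we have $\sigma \models \lozenge\square q$. Apply $(*)$ and $\square\lozenge_2$.
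\item Let $\psi = p \prog \chi$. If $\sigma \models \lozenge\square\neg p$, then $p \neq \true$, so $\neg p \in \Phi$, and we apply $(*)$ and $\lozenge{\vee}$. Otherwise $p$ holds infinitely often in $\sigma$. Since a suffix of $\sigma$ satisfies $p \prog \chi$, we get $\sigma \models \square\lozenge\chi$. By induction $M \vdash \square\lozenge\chi$, and we apply $\square\lozenge_1$ and $\square\lozenge_3$. \qed
\end{itemize}
\end{proof}

\begin{theorem}\label{thm:main}
Let $\Phi$ be closed under negation, and let $M$ be tail-homogeneous for $\Phi$. Suppose that $M$ is sufficiently refined for $\Phi$, or merely that it has variants for $\Phi$. Then for every $\square$LTL formula $\varphi$ over $\Phi$ we have $M \models \varphi$ iff $M \vdash \varphi$ in $\mathfrak{R}^+$.
\end{theorem}

\begin{proof}
Soundness is Lemma~\ref{lem:sound}. Let $M \models \varphi$. By Lemma~\ref{lem:weaker}, $M$ has variants in either case. These also serve for $\tilde M$, where $w_{p,q}$ defines the same set of states. Indeed, a reachable deadlocked state satisfies $\neg r$ if $\tilde M \models \Conv(r)$, and $r$ if $\tilde M \models \Div(r)$, so the added loops need not decrease the variant. By EXT we may therefore assume that $M$ has no deadlocked states. By Lemma~\ref{lem:chain} and EQ we may assume that $\varphi$ is a chain.

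Lemma~\ref{lem:base} covers the chains $q$, $\square q$ and $p \prog q$. So let $\varphi = p \prog \psi$, where the chain $\psi$ begins with $\square$. If $M \models \square\neg p$, use Lemma~\ref{lem:base}(a) and $\square{\vee}$. Otherwise $p$ holds somewhere in a trace $\sigma$, so a suffix of $\sigma$ satisfies $\psi$. As $\psi$ begins with $\square$, all later suffixes do so too, and $\sigma \models \square\lozenge\psi$. Lemma~\ref{lem:one} gives $M \vdash \square\lozenge\psi$, and $\square\lozenge_1$ gives $M \vdash \varphi$. \qed
\end{proof}

As in \cite{source}, tail-homogeneity can be dropped in the absence of progress conditions.

\begin{corollary}
Let $\varphi$ be built from a state formula $q$ by $\square$, $\square\lozenge$ and $\lozenge\square$ alone. Let $M$ be sufficiently refined for $\{q\}$ or satisfy {\rm (V1)} for $\{q,\neg q\}$. Then $M \models \varphi$ iff $M \vdash \varphi$.
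\end{corollary}

\begin{proof}
Either hypothesis supplies the variants for Lemma~\ref{lem:base}(b) for this $q$, since $\Var_d(t,q)$ includes $\Var_c(t,\neg q)$. Pass to $\tilde M$ and to a chain as before. All antecedents of the chain are $\true$. Unless Lemma~\ref{lem:base}(a) applies, the chain is $\true \prog \psi$, and its validity means that \emph{all} traces satisfy $\square\lozenge\psi$. Run the induction of Lemma~\ref{lem:one} under this assumption, with Lemma~\ref{lem:base}(b) in place of $(*)$, and finish with $\square\lozenge_1$. \qed
\end{proof}

\subsection{Necessity of the Amendments}

Nothing in this subsection is needed for Theorem~\ref{thm:main}. Let $N$ be the machine with one variable $x$, initially $1$, and one event, which has the guard $x = 1$ and sets $x := 0$. Its only trace is $1,0$. For every $\Phi$ it is tail-homogeneous, and it is sufficiently refined with the variant $x$. Thus $N$ meets the hypotheses of \cite{source} literally.

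\begin{proposition}\label{prop:necessary}
On $N$ the system $\mathfrak{R}^+$ becomes
\begin{enumerate}
\item[(a)] unsound without the boxed premise of {\rm PROG};
\item[(b)] incomplete without {\rm EQ};
\item[(c)] incomplete without $\lozenge{\vee}$, even if {\rm EQ} may replace a $\square$LTL formula by any equivalent $\square$LTL formula.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) For $p = r = \true$ and $q = \false$ the other three premises are derivable, the first by DIV with the variant $x$. The conclusion $\true \prog \false$ is not valid.

(b) Apart from EQ and EXT, no rule has the valid formula $\square\lozenge\lozenge\square\,\true$ as a conclusion.

(c) Call a formula \emph{critical} if it is false on the periodic sequence $\rho = (1,0)^\omega$ and true on $\rho' = (1,0,2)^\omega$. The formula $\square\lozenge(x{=}1 \prog x{=}2)$ is critical and valid for $N$. We show by induction on derivations that no derivable $\square$LTL formula is critical.

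The sequence $\rho$ starts in the initial state of $N$ and visits exactly the reachable states, each infinitely often. So it satisfies all formulae $q$, $\square q$, $\square\lozenge q$ and $p \prog q$ that are valid for $N$, and all conclusions of $\square{\vee}$ from valid premises. A conclusion $\lozenge\square q$ of PERS that holds on $\rho'$ also holds on $\rho$.

If a conclusion $p \prog \beta$ of $\square\lozenge_1$ is critical, then $p$ holds somewhere in $\rho$, hence infinitely often in both sequences. On both, the conclusion then agrees with the premise $\square\lozenge\beta$, so the premise is critical too.

For all remaining rules, premise and conclusion agree on $\rho$ and on $\rho'$. This is clear for EQ and EXT. For the other six rules it holds because, on a periodic sequence, a formula beginning with $\square$ or $\lozenge$ has the same truth value at all positions. \qed
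\end{proof}

Part (c) corresponds to a specific step in \cite{source}. The third nested cases for existence and persistence pass from the eventual truth of a progress condition to its truth from the start. This fails for $x{=}1 \prog x{=}2$ on $N$.

\begin{remark}
One may read \cite{source} more liberally, letting derivations pass through arbitrary LTL(EB) formulae and use arbitrary equivalences. Then $\lozenge{\vee}$ is a derived rule. From $\lozenge\square\neg p$, the rules $\square\lozenge_2$ and $\square\lozenge_1$ give
\[
\square(\lozenge\square\neg\beta \to \lozenge\square\neg p)
\ \equiv\ \square\lozenge\beta \vee \lozenge\square\neg p
\ \equiv\ \square\lozenge(p \prog \beta) .
\]
Under this reading our proof establishes completeness of the original rules, and only the boxed premise has to be added for soundness.
\end{remark}

Finally, if variants are required only for true conditions, then those for the members of $\Phi$ do not suffice.

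\begin{proposition}
Theorem~\ref{thm:main} fails if {\rm (V2)} is removed from the definition of having variants.
\end{proposition}

\begin{proof}
Let $x$ range over $\mathbb{N}$ and two further values $a,b$. Start in $a$, and allow the steps $a \to n$ and $n+1 \to n$ for all $n \in \mathbb{N}$, as well as $0 \to b$ and $b \to b$. Let $p$ be $x = a$, let $q$ be $x = 0$, and let $\Phi = \{p,\neg p,q,\neg q\}$. All traces end in $b,b,\dots$, so the machine is tail-homogeneous. The term with value $2$ at $a$, $1$ on $\mathbb{N}$ and $0$ at $b$ witnesses (V1). Moreover, $p \prog q$ is valid.

Tracing a derivation of $p \prog q$ backwards through EQ, EXT and $\square$ leads only to formulae $\square\cdots\square(p \prog q)$. The premises of $\square{\vee}$ and $\square\lozenge_1$ for $p \prog q$ are not valid, so PROG must be used with some $r$. Its second and third premises force $r$ to hold at $a$ and at all $n \ge 1$. Its first premise can only come from DIV, with a variant satisfying $t(a) > t(n) > \dots > t(0)$ for all $n$. This is impossible, as $\TC(t(a))$ is finite. \qed
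\end{proof}

\section{Conclusion}\label{sec:conclusion}

With the amended rules, $\square$LTL is sound and relatively complete on tail-homogeneous machines that have variants, and in particular on sufficiently refined ones. The proof also shows that nesting creates no new proof obligations. A valid formula follows by modal rules from a single unnested one, so its derivation needs at most one variant. The variant in (V2) is needed only when the whole chain is of the form $p \prog q$.

As in the main theorem of \cite{source}, the existence of variants is a hypothesis. Whether a given machine can be refined so as to meet it is a separate question. The refinement constructions of \cite{source} address that question, and they are neither used nor re-examined here.

\end{document}
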